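# Locally Uniformly Stable Equilibria are Globally Pareto Optimal, Except in Two-Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** So and Ma (2025) proved that, up to strategic equivalence, no *small, independent* deviation from a locally uniformly stable mixed Nash equilibrium benefits every player. We show that no deviation does, however large or correlated, with one exception. In the exceptional games, the players form two teams of factions, and each faction interacts only with the opposing team, through a single scalar. No genericity assumption is needed. The exception is exact at the level of networks: we determine the connected undirected interaction networks on which local uniform stability always implies global optimality, and give a counterexample on every other one. The proof is a rigidity theorem. Outside the exceptional class, an irreducible game with a locally uniformly stable equilibrium is strategically equivalent to a weighted zero-sum polymatrix game. This also yields a converse, global convergence of smoothed best-response dynamics, and an extension to partially-mixed equilibria.

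**Keywords:** learning in games, uniform stability, Pareto optimality, zero-sum polymatrix games, principal minors

## 1 Introduction

A mixed Nash equilibrium is a plausible prediction only if adaptive players can stay near it. Standard learning rules often fail to converge to such equilibria (Hart and Mas-Colell, 2003; Vlatakis-Gkaragkounis et al., 2020), so one would like to know what distinguishes the equilibria that survive learning.

So and Ma (2025) gave an economic answer. They call a strategy profile *uniformly stable* if the linearized dynamics there have no expanding eigenvalue, however the players precondition their gradients. Their main theorem says that a mixed equilibrium surrounded by uniformly stable profiles is *locally strategically Pareto optimal*. That is, once the non-strategic parts of the utilities are removed, no nearby profile is better for everyone.

This guarantee has three limitations. It covers only a neighborhood, which may be tiny. It does not allow the deviating players to correlate their choices. And it permits deviations that help some players at no cost to the others. Players who cooperate could exploit any of these gaps, which raises the question:

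> *When does stability near an equilibrium rule out profitable cooperation in the whole game?*

We show that there is a single obstruction, and that it can be read off from the pattern of interactions.

### 1.1 Main results

A game is *irreducible* if the incentives of every proper group of players depend on someone outside it. Every game contains a *closed class*: a minimal group whose incentives do not depend on outsiders. A *faction* is a group that affects the other players through one scalar and is affected by them through one scalar. A *two-team game* consists of at least three factions, arranged in two teams so that factions on the same team do not interact. Section 3 gives the formal definitions. Below, $\tilde f_n$ is the strategic component of player $n$'s utility.

**Theorem 1.** *Let $x^*$ be a locally uniformly stable mixed Nash equilibrium of an $N$-player normal-form game. Let $S$ be any closed class that is not a two-team game. Then there are weights $\lambda_n>0$ such that*

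$$\sum_{n\in S}\lambda_n\tilde f_n(x)=0\qquad\text{for every strategy profile }x. \tag{1}$$

*Hence $x^*$ is globally strategically Pareto optimal, even against correlated deviations. If $S=[N]$, no coalition has a correlated deviation that raises the strategic utility of one member without lowering that of another member.*

For example, the theorem applies to every game in which each pair of players interacts in at least one direction, however degenerate the payoffs are. When all closed classes are two-team games, the local conclusion of So and Ma still holds, but it cannot be made global in general:

**Theorem 2.** *Let $G$ be a connected undirected interaction network.*

1. *If $G$ is not a two-team network, then every locally uniformly stable mixed equilibrium of every game on $G$ is globally strategically Pareto optimal.*
2. *If $G$ is a two-team network, then for each $\varepsilon>0$, some two-action game on $G$ has a locally uniformly stable mixed equilibrium and a profile within distance $\varepsilon$ of it at which every $\tilde f_n$ is positive.*

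For irreducible games that are not two-team games, we obtain more.

**An exact characterization.** Local uniform stability is equivalent to weighted zero-sum polymatrix structure. It is also equivalent to a robust form of collective rationality (Theorem 3).

**Global convergence and boundary equilibria.** Under local uniform stability, incremental smoothed best-response converges from every initial profile (Corollary 1). Local collective rationality extends to partially-mixed equilibria (Corollary 2).

### 1.2 Related work

The closest work is So and Ma (2025). We use their definitions, and Lemma 1 below is the limiting argument from their proof. As we recall it, the first arXiv version of their paper proposed a link between uniform stability and weighted skew-symmetry for games with two-way interactions. That statement is absent from the current version, and we do not use it. Example 1 shows that two-way interaction alone is not enough.

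For two players, Hofbauer and Hopkins (2005) showed that a mixed equilibrium is stable under all perturbed best-response dynamics exactly when the game is a rescaled zero-sum game. The two-player case of our structure theorem is essentially theirs. Two-team games and higher-order payoff terms first appear with three players, and they account for the work here. Related two-player characterizations are due to Moulin and Vial (1978) and Adler et al. (2009).

Coalitional deviations go back to Aumann (1959). For zero-sum polymatrix games, see Cai et al. (2016). With $S=[N]$, identity (1) characterizes the larger class of harmonic games (Legacci et al., 2024). Du (2026) studies the weaker requirement of stability under *some* adjustment dynamic. Rudov et al. (2026) show that in generic games, equilibria with many mixing players are Pareto dominated by correlated equilibria.

Our main external tool is a theorem of Hartfiel and Loewy (1984) and Loewy (1986) on matrices with equal principal minors. We also borrow the idea of splitting along a rank-one cut, from Cunningham (1982) for graphs and Chatterjee et al. (2024) for matrices.

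## 2 Preliminaries

Player $n\in[N]$ has $d_n+1\ge2$ actions, and we identify their simplex $\Omega_n$ with a full-dimensional subset of $\mathbb R^{d_n}$. A player is *binary* if $d_n=1$. Write $\Omega=\prod_n\Omega_n$, $d_S=\sum_{n\in S}d_n$ and $d=d_{[N]}$.

Each utility $f_n$ is a polynomial that is affine in each block $x_m$. A *multilinear game* is any family of such polynomials. The gradient $g_n=\nabla_nf_n$ does not depend on $x_n$. A *mixed* equilibrium is an interior Nash equilibrium, or equivalently an interior zero of $g=(g_1,\dots,g_N)$.

### 2.1 Collective rationality

The *strategic component* of $f_n$ at $x^*$ is

$$\tilde f_n(x)=f_n(x)-f_n(x_n^*;x_{-n})=(x_n-x_n^*)^\top g_n(x).$$

Games with the same strategic components are *strategically equivalent*.

**Definition 1 (Strategic Pareto optimality).** A profile $x^*$ is *globally strategically Pareto optimal* if no $x\in\Omega$ has $\tilde f_n(x)>0$ for all $n$. It is so *against correlated deviations* if no probability distribution on $\Omega$ has $\mathbb E\tilde f_n>0$ for all $n$.

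### 2.2 Learning dynamics

Given regularizers $h_n$ and $\beta>0$, the smoothed best response $\Phi^\beta_n(x)$ maximizes $f_n(z;x_{-n})-\beta h_n(z)$ over $z\in\Omega_n$. With learning rate $\eta\in(0,1)$, the incremental dynamics are

$$x(t+1)=(1-\eta)\,x(t)+\eta\,\Phi^\beta(x(t)). \tag{2}$$

## 3 Uniform stability and two-team games

The *game Jacobian* $J(x)$ has blocks $J_{nm}=\nabla_mg_n$. Its diagonal blocks vanish, and by a *block matrix* we always mean a real matrix with this shape. We write $J_{S,T}$ for the submatrix with rows from the players in $S$ and columns from the players in $T$.

**Definition 2 (Uniform stability; So and Ma).** A block matrix $J$ is *uniformly stable* if $KJ$ has purely imaginary spectrum for every positive-definite block-diagonal $K$. An equilibrium is *locally uniformly stable* if $J(x)$ is uniformly stable for all $x$ near it.

Call $J$ *weighted skew* if $\Lambda J$ is skew-symmetric for some $\Lambda=\operatorname{diag}(\lambda_nI_{d_n})$ with all $\lambda_n>0$. Such a matrix is uniformly stable, because $KJ=(K\Lambda^{-1})(\Lambda J)$ is similar to a skew-symmetric matrix.

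**Definition 3 (Factions and teams).** Let $J$ be a block matrix, and let $S$ range over nonempty proper sets of players.

- $J$ is *irreducible* if $J_{S,S^c}\neq0$ for every $S$.
- $S$ is a *faction* if $J_{S,S^c}$ and $J_{S^c,S}$ both have rank at most one. A faction is a *bottleneck* if $d_S\ge2$ and $d_{S^c}\ge2$.
- A *two-team structure* is a partition of the players into at least three factions, each assigned to one of two teams, such that $J_{S,T}=0$ for distinct factions $S,T$ on the same team.

Teammates need not share payoffs. A *game* is irreducible if $J(x)$ is irreducible for some $x$. It is a *two-team game* if $J(x)$ has a two-team structure for every $x$. Reducibility and the existence of a two-team structure are algebraic conditions. So in an irreducible game that is not a two-team game, $J(x)$ is irreducible and has no two-team structure on a dense open set.

A *closed class* is a minimal nonempty $S\subseteq[N]$ with $J_{nm}\equiv0$ for all $n\in S$, $m\notin S$. The gradients of its members depend only on $x_S$, so they define a game on $S$. By minimality, this game is irreducible.

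A game is *on* an undirected graph $G$ if $J_{nm}\not\equiv0$ exactly when $n$ and $m$ are adjacent. We call $G$ a *two-team network* if its adjacency matrix, with $1\times1$ blocks, has a two-team structure. Bipartite graphs with at least three vertices are two-team networks, and complete graphs are not.

The first half of the rigidity theorem concerns a single matrix. It is proved in Appendix A.

**Proposition 1 (Pointwise rigidity).** *An irreducible, uniformly stable block matrix is weighted skew or has a two-team structure.*

**Example 1 (The second alternative is needed).** Take four binary players with $x_n\in[-1,1]$ and $f_n=x_n(Jx)_n$, where

$$J=\begin{pmatrix}0&A\\-B&0\end{pmatrix},\qquad A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

For positive diagonal $K_1,K_2$, the matrix $K_1AK_2B$ has positive entries and positive determinant, so its eigenvalues $\mu$ are positive. The eigenvalues of $\operatorname{diag}(K_1,K_2)J$ are $\pm i\sqrt\mu$, so $J$ is uniformly stable. Yet playing $s(1,1,1,1)$ with probability $0.3$ and $s(1,-1,-1,1)$ with probability $0.7$ gives every player $s^2/5$. Thus $J$ is not weighted skew.

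The weights in Proposition 1 could depend on the point $x$. The second half, proved in Appendix B, shows that this too requires a two-team structure.

**Proposition 2 (Local-to-global rigidity).** *Suppose that at every point of a nonempty open set, the Jacobian of a multilinear game is irreducible, is weighted skew, and has no two-team structure. Then the Jacobian is constant.*

## 4 The global economic meaning of uniform stability

A *frame* is a matrix $P=[p_1,\dots,p_r]$ in which each column is supported on the coordinates of one player, its *owner*. A player may own any number of columns.

**Lemma 1.** *Let $J$ be uniformly stable. Then every $J_{S,S}$ is uniformly stable. For every frame $P$ with $r$ columns, $\det(P^\top JP)\ge0$, with equality if $r$ is odd.*

*Proof.* By continuity of eigenvalues, $KJ$ has imaginary spectrum for every positive *semi*definite block-diagonal $K$. Taking $K$ supported on $S$ gives the first claim. For the second, take $K=PP^\top$. The real matrix $P^\top JP$ has the same nonzero eigenvalues as $KJ$, and these come in pairs $\pm i\omega$. ∎

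*Proof of Theorem 1.* Translate so that $x^*=0$, and consider the game on $S$. By Lemma 1, its Jacobian is uniformly stable near $0$. On a nonempty open subset of that neighborhood, it is also irreducible and has no two-team structure. By Propositions 1 and 2, it is a constant matrix $J$ with $\Lambda J$ skew-symmetric. Since $g(0)=0$,

$$\sum_{n\in S}\lambda_n\tilde f_n(x)=x_S^\top\Lambda Jx_S=0 .$$

Taking expectations proves optimality against correlated deviations. If $S=[N]$ and a coalition deviates, then each outsider has $\tilde f_n=0$. So the weighted expected gains of the members sum to zero. ∎

Theorem 2 is proved in Appendix C. The next result, proved in Appendix D, supplies a converse.

**Theorem 3 (Characterization).** *Consider an irreducible game that is not a two-team game, with a mixed equilibrium $x^*=0$. The following are equivalent.*

1. *The equilibrium is locally uniformly stable.*
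2. *The game is strategically equivalent to one with $f_n=\sum_{m\neq n}x_n^\top A_{nm}x_m$, where $\lambda_nA_{nm}=-\lambda_mA_{mn}^\top$ for some positive weights.*
3. *For all vectors $b_n$, every mixed equilibrium of the game with utilities $f_n+b_n^\top x_n$ is strategically Pareto optimal against correlated deviations.*

Condition 3 says that collective rationality survives arbitrary taxes and subsidies on individual actions. Uniform stability at the equilibrium alone would not suffice. Three binary players with $f_n=x_n(x_{n+1}-x_{n-1})+x_1x_2x_3$, with indices modulo 3, have skew-symmetric $J(0)$. Each of them gains $s^3$ at $(s,s,s)$.

## 5 Global convergence under uniform stability

So and Ma prove that (2) converges when started within a $\beta$-dependent radius of its fixed point. Theorem 3 removes this restriction. Let $\|x\|_\lambda^2=\sum_n\lambda_n\|x_n\|^2$, and let $W$ be the operator norm of $J$ in this norm.

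**Corollary 1.** *Assume the setting and conditions of Theorem 3, and let each $h_n$ be continuous and $\sigma$-strongly convex. For every $\beta>0$, the map $\Phi^\beta$ has a unique fixed point $x^\beta$. If $\eta\le\beta^2\sigma^2/(2W^2)$, then from every $x(0)\in\Omega$,*

$$\|x(t)-x^\beta\|_\lambda^2\le C\,(1+1/\beta)\,e^{-\eta t/2},$$

*where $C$ depends only on the game, the weights and the regularizers.*

The proof is in Appendix E. Given the zero-sum structure, it is a known argument. The Lyapunov function is that of Hofbauer and Hopkins (2005), and Chen and Mazumdar (2024) give a discrete-time analysis of this kind.

## 6 Collective rationality for partially-mixed equilibria

An equilibrium is *quasi-strict* if every unused action is strictly worse than the used ones. Its *reduced game* is obtained by deleting the unused actions and then the players left with one action. Let $r(x)$ be the total probability that $x$ puts on unused actions.

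**Corollary 2.** *Let $x^*$ be quasi-strict. Suppose that its reduced game is irreducible and is not a two-team game, and that $x^*$ is locally uniformly stable in it. Then there are weights $\lambda_n>0$ and a constant $c>0$ such that, for all $x\in\Omega$ near $x^*$,*

$$\sum_{n\in[N]}\lambda_n\tilde f_n(x)\le-c\,r(x).$$

So $x^*$ is locally strategically Pareto optimal in the full game, even against correlated deviations. The proof is in Appendix E.

## 7 Discussion

Outside two-team games, local uniform stability forces a closed class to be in exact pairwise conflict over the whole strategy space. This explains why cooperation cannot help. It also shows how restrictive local uniform stability is.

Our classification is exact for networks, but it does not describe which individual two-team games are stable. Example 1 is built from totally positive matrices, which suggests that the answer goes well beyond zero-sum structure.

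**Open Question 1.** *Which block matrices with a two-team structure are uniformly stable, and can they be recognized efficiently?*

## A Proof of Proposition 1

We turn uniform stability into a determinantal identity, show that the identity survives splitting at a bottleneck, and solve it when there is no bottleneck.

For a scalar matrix $M$, a *cut* is a partition $(X,Y)$ of its indices with $|X|,|Y|\ge2$ such that $M[X,Y]$ and $M[Y,X]$ both have rank at most one. We use the following result.

**Theorem A.1 (Hartfiel and Loewy, 1984, for order at most 3; Loewy, 1986, for order at least 4).** *Let $A$ be an irreducible real square matrix with no cut. If $A$ and $B$ have equal corresponding principal minors of all orders, then $B$ or $B^\top$ equals $DAD^{-1}$ for some invertible real diagonal $D$.*

### A.1 A determinantal identity

Give each player a sign $\epsilon_n\in\{-1,+1\}$, and call the player *odd* or *even* accordingly. Even players are required to be binary. Actual players are odd, and even ones arise only in the induction. Put $E=\operatorname{diag}(\epsilon_nI_{d_n})$. For a frame $P$, let $\epsilon(P)$ be the product, over its columns, of the signs of their owners.

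Call $(J,\epsilon)$ *balanced* if

$$\det(P^\top JP')=\epsilon(P)\det(P'^\top JP) \tag{3}$$

whenever $P$ and $P'$ are frames with the same list of owners that differ in at most one column. In particular, $\det(P^\top JP)=0$ when $\epsilon(P)=-1$. Balance is preserved when players change bases.

**Lemma A.2.** *A uniformly stable $J$, with all players odd, is balanced.*

*Proof.* Write $P=[P_0,p]$ and $P'=[P_0,p']$, with $r$ columns. The function $Q(p,p')=\det(P^\top JP')$ is a bilinear form on the space of the last owner.

If $r$ is odd, Lemma 1 gives $Q(p,p)=0$ for all $p$, so $Q$ is antisymmetric.

If $r$ is even, then $P_0^\top JP_0$ is singular, so its adjugate has rank at most one. Since $p^\top Jp'=0$,

$$Q(p,p')=-p^\top JP_0\operatorname{adj}(P_0^\top JP_0)P_0^\top Jp'=\ell(p)\,\ell'(p')$$

for linear forms $\ell,\ell'$. Lemma 1 gives $\ell(p)\ell'(p)\ge0$ for all $p$. So the two forms are linearly dependent, and $Q$ is symmetric. ∎

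### A.2 Splitting at a faction

Let $S$ be a faction of an irreducible $J$, and write

$$J=\begin{pmatrix}A&a\alpha^\top\\ \gamma b^\top&B\end{pmatrix},\qquad J^{(S)}=\begin{pmatrix}A&a\\b^\top&0\end{pmatrix},\qquad J^{(S^c)}=\begin{pmatrix}B&\gamma\\ \alpha^\top&0\end{pmatrix},$$

with $a,b,\alpha,\gamma\ne0$. Each of these two *pieces* replaces the other side by one binary player, its *marker*.

For $X\subseteq S$, the column space of $J_{X,X^c}$ and the row space of $J_{X^c,X}$ are the same whether computed in $J$ or in $J^{(S)}$. Consequently:

- The pieces are irreducible.
- A set $X\subseteq S$ is a faction of $J^{(S)}$ exactly when it is a faction of $J$.
- A two-team structure of $J^{(S)}$ gives one of $J$, by substituting $S^c$ for the marker.

If $S$ is a bottleneck, both pieces have smaller dimension than $J$. For frames on $S$, define

$$q_S(P,P')=\det\begin{pmatrix}P^\top AP'&P^\top a\\ b^\top P'&0\end{pmatrix},$$

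and define $q_{S^c}$ likewise.

**Lemma A.3.** *Let $(J,\epsilon)$ be irreducible and balanced, with faction $S$. There are frames $P,R$ with $q_S(P,P)\neq0$ and $q_{S^c}(R,R)\ne0$, and all such frames have one common sign. If both markers are given this sign, then both pieces are balanced.*

*Proof.* In the directed graph of nonzero blocks of a piece, take a shortest cycle through the marker. Choose one generic vector for each other player on it. By minimality, this is the only cycle through the marker among those players. So the bordered determinant has exactly one nonzero term, which proves existence.

For frames $P,P'$ on $S$ as in (3), and a frame $R$ on $S^c$, the Schur complement formula and continuity give

$$\det\big([P,R]^\top J[P',R]\big)=\det(P^\top AP')\det(R^\top BR)-q_S(P,P')\,q_{S^c}(R,R).$$

By (3), exchanging $P$ and $P'$ multiplies the left side by $\epsilon(P)\epsilon(R)$. The same is true of the first term on the right, since $\det(R^\top BR)=\epsilon(R)\det(R^\top BR)$. So whenever $q_{S^c}(R,R)\neq0$,

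$$q_S(P,P')=\epsilon(P)\epsilon(R)\,q_S(P',P). \tag{4}$$

Taking $P'=P$ shows that the signs agree. Equation (4) gives (3) for frames of $J^{(S)}$ in which the marker owns one column, since changing that column only rescales it. If the marker owns no column, (3) is inherited from $J$. If it owns two or more, both sides vanish. The other piece is symmetric. ∎

We call the faction $S$ *odd* or *even* according to this sign. A faction $X\subseteq S$ has the same sign in $J$ and in $J^{(S)}$, because $q_X$ is the same up to a nonzero factor.

### A.3 From bottlenecks to scalar cuts

**Lemma A.4.** *Let $J$ be irreducible, with $N\ge3$ and no bottleneck. For generic invertible block-diagonal $R$, the scalar matrix $M=R^\top JR$ is irreducible and has no cut.*

*Proof.* For generic $R$, each nonzero block of $J$ becomes a block with no zero entry. Then $M$ is irreducible. We consider only such $R$.

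That a given partition $(X,Y)$ is a cut is an algebraic condition on $R$. So it suffices to derive a contradiction from assuming that $(X,Y)$ is a cut for all $R$.

As there is no bottleneck, some player $n$ has coordinates $i\in X$ and $j\in Y$. Let $\mathcal X$ and $\mathcal Y$ be the sets of players with a coordinate in $X$ and in $Y$, respectively. The matrix $M[X,Y]$ has rank at most one and $M_{ij}=0$, so its row $i$ or its column $j$ vanishes. Thus $J_{n,\mathcal Y}=0$ or $J_{\mathcal X,n}=0$. Likewise $M[Y,X]$ gives $J_{n,\mathcal X}=0$ or $J_{\mathcal Y,n}=0$. The block row and block column of $n$ are nonzero. So after possibly exchanging $(X,i)$ with $(Y,j)$,

$$J_{n,\mathcal Y}=0\quad\text{and}\quad J_{\mathcal Y,n}=0 .$$

Hence everyone who interacts with $n$ has all their coordinates in $X$.

The matrix $M[X,Y]$ has a nonzero column $k\ne j$. If $n$ has a second coordinate in $Y$, take that one. Otherwise $\mathcal Y\setminus\{n\}$ is nonempty, and irreducibility gives $J_{pq}\neq0$ with $q$ in this set and $p$ outside it. Then $p\neq n$, so $p\notin\mathcal Y$, and we take a coordinate of $q$ in $Y$.

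Now vary only the $j$th column of $R$, over an open set. Column $k$ of $M[X,Y]$ is unchanged, so column $j$ stays on a fixed line. Therefore the block column of $n$ has rank one. The transposed argument applies to the block row. Since $d_n\ge2$ and $N\geq 3$, the set $\{n\}$ is a bottleneck, a contradiction. ∎

### A.4 The induction

**Lemma A.5.** *Let $(J,\epsilon)$ be irreducible and balanced, with $N\ge2$ and no odd bottleneck. Then one of the following holds.*

1. *All players are odd, and $\Lambda J$ is skew-symmetric for some nonzero real weights $\lambda_n$.*
2. *All players are binary, and $EJ=DJD^{-1}$ for some invertible diagonal $D$.*

*With exactly two players, both odd, alternative 1 holds.*

*Proof.* First observe that if $J_{nm}$ and $J_{mn}$ are both nonzero, then (3) for a generic two-column frame forces $\epsilon_n=\epsilon_m$. So if the zero pattern is symmetric, then $E=\pm I$. We induct on $d$.

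*Case 1: $N=2$.* If both players are even, alternative 2 holds with $D=I$. If both are odd, (3) gives

$$(u^\top J_{12}v)(v^\top J_{21}u')=(u'^\top J_{12}v)(v^\top J_{21}u).$$

So the ratio $v^\top J_{21}u/u^\top J_{12}v$ is independent of $u$, and likewise of $v$. This gives alternative 1.

*Case 2: $N\ge3$, there is no bottleneck, and all players are binary.* The matrices $J$ and $EJ$ have the same principal minors. By Theorem A.1, either alternative 2 holds or $(EJ)^\top=DJD^{-1}$. In the latter case the zero pattern is symmetric. If $E=I$, alternative 2 is trivial. If $E=-I$, then $DJ$ is skew-symmetric.

*Case 3: $N\ge3$, there is no bottleneck, and some player is not binary.* Pass to the matrix $M$ of Lemma A.4. Let $i\ne j$ be two coordinates of one player, and put

$$M_1=M+te_ie_j^\top,\qquad M_2=EM^\top+te_ie_j^\top .$$

These matrices have the same principal minors. At $t=0$, this is (3) with $P'=P$. For the minor on $I\cup\{i,j\}$, with $i,j\notin I$, the coefficients of $t$ are

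$$-\det M[Ij,Ii]\qquad\text{and}\qquad-\epsilon(Ij)\det M[Ii,Ij],$$

where $Ij$ lists $I$ and then $j$. They agree by (3).

For small $t\neq0$, the matrix $M_1$ is still irreducible with no cut. Its $(i,j)$ entry is nonzero, while that of $M_2^\top$ is zero. So Theorem A.1 gives $M_2=DM_1D^{-1}$. That is,

$$D_{ii}=D_{jj}\qquad\text{and}\qquad EM^\top=DMD^{-1}.$$

Since $M$ is irreducible, the second equation determines $D$ up to a scalar. Varying $i,j$ shows that $D$ is constant on each player. The zero pattern is symmetric and a non-binary player is odd, so $E=-I$. Thus $DM$ is skew-symmetric, and so is $DJ$.

*Case 4: there is a bottleneck.* It is even. By Lemma A.3, both pieces are balanced, with even markers. Neither has an odd bottleneck, since the side not containing the marker would be an odd bottleneck of $J$. By induction, both satisfy alternative 2.

Scale the two diagonal matrices to equal $1$ at the markers, and call their remaining parts $D_1,D_2$. Then

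$$E_Sa=D_1a,\qquad b^\top=b^\top D_1^{-1},\qquad E_{S^c}\gamma=D_2\gamma,\qquad\alpha^\top=\alpha^\top D_2^{-1}.$$

So $D=\operatorname{diag}(D_1,D_2)$ satisfies $EJ=DJD^{-1}$. ∎

*Proof of Proposition 1.* The case $N=1$ is trivial. For $N\ge2$, consider any irreducible balanced matrix with all players odd and no two-team structure. We show by induction on $d$ that it satisfies alternative 1.

If there is no odd bottleneck, apply Lemma A.5. Alternative 2 says that $D_{nn}=-D_{mm}$ whenever $J_{nm}\neq0$. For $N\ge3$, the signs of $D$ would then give a two-team structure whose factions are single players. So alternative 1 holds.

If there is an odd bottleneck, the induction hypothesis applies to both pieces. Scale their weights so that the marker has weight $1$ in $J^{(S)}$ and weight $-1$ in $J^{(S^c)}$. Then $\Lambda_Sa=-b$ and $\Lambda_{S^c}\gamma=\alpha$. Hence

$$\Lambda_Sa\alpha^\top=-b\alpha^\top=-(\Lambda_{S^c}\gamma b^\top)^\top,$$

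and $\Lambda J$ is skew-symmetric.

By Lemma A.2, this applies to an irreducible, uniformly stable $J$ with no two-team structure. Lemma 1 with two columns gives $(\lambda_n/\lambda_m)(u^\top J_{nm}v)^2\ge0$ for all $u,v$. By irreducibility, the weights all have the same sign, which we take to be positive. ∎

## B Proof of Proposition 2

Write $\partial_m$ for the derivative along a direction $u_m\in\mathbb R^{d_m}$, so that $\partial_mg_n=J_{nm}u_m$. We must show that $\partial_l\partial_m\partial_nf_n\equiv0$ for all distinct $n,m,l$ and all directions. We induct on $d$. There is nothing to prove if $N\le2$, so let $N\geq 3$.

Shrink the open set $U$ so that each block that is not identically zero is nonzero throughout $U$. Write $n\sim m$ if $J_{nm}\not\equiv0$. This defines a connected undirected graph $G$, with neighborhoods $\mathcal N(n)$.

### B.1 Removing bottlenecks

Suppose some $S$ is a bottleneck at every $x$. Fix $x\in U$, a player $m\notin S$ with a neighbor in $S$, and a generic direction $u_m$. Let the players in $S$ move freely, let $m$ move along $u_m$, and freeze everything else at $x$.

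This is a multilinear game of smaller dimension, and its Jacobian is weighted skew near $x$. At $x$, that Jacobian is a piece $J(x)^{(S)}$. By Section A.2, it is irreducible and has no two-team structure, and these are open conditions. By induction, it is constant.

So the third derivatives in question vanish at $x$ for all triples in $S\cup\{m\}$, first for generic $u_m$ and then for all $u_m$. If $m\notin S$ has no neighbor in $S$, they vanish trivially for $m$ together with two players of $S$. The same holds with $S$ and $S^c$ exchanged. Every triple has at most one member on one of the two sides, and $x\in U$ was arbitrary. So $J$ is constant.

### B.2 Games without a bottleneck

Now suppose that no set is a bottleneck at every $x$, and that $J$ is not constant. We will show that all players are binary and that $G$ is bipartite. This is a two-team structure, and so a contradiction.

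Normalize $\lambda_1=1$. Along a spanning tree of $G$, the weights are products of ratios of entries of $J$, up to sign. So they are nonzero rational functions, and

$$\lambda_nJ_{nm}=-\lambda_mJ_{mn}^\top \tag{5}$$

holds over the field $\mathbb R(x)$. In particular, $J_{X,X^c}$ and $J_{X^c,X}$ have the same rank over this field. The absence of bottlenecks gives:

> **(R)** If $X\ne\emptyset$, $|X^c|\ge2$, and this rank is at most one, then $X$ is a single binary player.

Say that a function *involves* $l$ if it depends on $x_l$. The block $J_{nm}$ involves only neighbors of $n$ other than $m$. It involves $l$ exactly when $J_{nl}$ involves $m$.

**Step 1: if $J_{nm}$ involves $l$, then $l\not\sim m$.**

Suppose $n,m,l$ are pairwise adjacent. By (5), neither $\lambda_n/\lambda_l$ nor $\lambda_m/\lambda_l$ involves $l$, so $\lambda_n/\lambda_m$ does not. Put $T_i=\partial_n\partial_m\partial_lf_i$. Dividing (5) by $\lambda_m$ and applying $\partial_l$ gives $\lambda_nT_n=-\lambda_mT_m$. The same holds for the other two pairs, so $T_n=0$. This proves the step.

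A *prime* is a nonconstant irreducible polynomial, taken up to a scalar, that divides every entry of some nonzero block. If $J_{nm}$ involves $l$, then it has a prime factor involving $l$. To see this, write $\lambda_m/\lambda_n=p/q$ in lowest terms, so that $p\mid J_{nm}$ and $q\mid J_{mn}$. By Step 1, $J_{mn}$ does not involve $l$, and so neither does $q$. By (5), $p$ must involve $l$.

This prime factor $\pi$ is unique and $J_{nm}/\pi$ does not involve $l$, because $J_{nm}$ has degree one in the block $x_l$. Let $\rho$ be the prime factor of $J_{nl}$ involving $m$. Then

$$\frac{\partial_l\pi}{\pi}\,J_{nm}u_m=\partial_l\partial_mg_n=\frac{\partial_m\rho}{\rho}\,J_{nl}u_l. \tag{6}$$

**Step 2: each prime separates $G$.**

Let $L(\pi)$ be the set of players that $\pi$ involves. We claim there is a nonempty set $C(\pi)$ such that, for $n\sim m$,

$$\pi\mid J_{nm}\iff n\notin C(\pi)\text{ and }m\in C(\pi). \tag{7}$$

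Moreover, $C(\pi)$ contains no member of $L(\pi)$ and no neighbor of one.

Let $v_n$ be the exponent of $\pi$ in $\lambda_n$, and fix $l\in L(\pi)$. The prime $\pi$ divides a nonzero block at most once. By Step 1, it cannot divide both $J_{nm}$ and $J_{mn}$. So by (5), $v$ changes by at most one along an edge, and $v_m=v_n+1$ exactly when $\pi\mid J_{nm}$.

Neither $J_{nl}$ nor $J_{ln}$ involves $l$, so $v_n=v_l$ for all $n\sim l$. If $\pi\mid J_{nm}$, then $n\sim l$. Thus every edge along which $v$ changes joins level $v_l$ to level $v_l+1$. As $G$ is connected, these are the only levels. Taking $C(\pi)$ to be the upper level proves the claim.

Let $Z(\pi)$ be the set of players outside $C(\pi)$ with a neighbor in it. By (7), every member of $Z(\pi)$ is adjacent to every member of $L(\pi)$. This gives:

> **(S)** If $\rho$ involves $m$, then a connected set that meets $C(\rho)$ and contains no neighbor of $m$ lies inside $C(\rho)$.

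**Step 3: $L(\pi)$ is a single binary player $l$, and $Z(\pi)=\mathcal N(l)$.**

Abbreviate the three sets of $\pi$ to $L,C,Z$. Let $X$ be the union of the components of $G-Z$ that meet $L$. Then $X$ is disjoint from $C$ and has no neighbor in $C$. Also $X^c\supseteq Z\cup C$ has at least two players. By (R), it suffices to prove two claims.

*(a) Every edge leaving $X$ joins $L$ to $Z$.* Let $k\in X$ be adjacent to $n\in Z$. Choose $m\in C$ adjacent to $n$, and choose $l\in L$ in the component of $k$. Then $\pi\mid J_{nm}$, so $J_{nl}$ has a prime factor $\rho$ involving $m$. By (7), $n\notin C(\rho)$ and $l\in C(\rho)$. By (S), $k\in C(\rho)$, so $\rho\mid J_{nk}$.

Suppose $k\notin L$. Then $\pi$ divides

$$\partial_k(J_{nm}u_m)=(\partial_m\rho)\,(J_{nk}/\rho)\,u_k .$$

Choose $u_m$ with $\partial_m\rho\ne0$. Since $l\in C(\rho)$, the prime $\rho$ does not involve $l$, so $\pi\nmid\partial_m\rho$. Hence $\pi\mid J_{nk}$ and $k\in C$, a contradiction.

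*(b) $J_{Z,L}$ has rank at most one.* Suppose first that some $m\in C$ is adjacent to all of $Z$. For each $l\in L$, there is, as above, a prime $\rho_l$ involving $m$ with $l\in C(\rho_l)$. Neighbors of $m$ lie outside $C(\rho_l)$, so $\rho_l\mid J_{nl}$ for every $n\in Z$. Fix a generic $u_m$. By (6), every column of $J_{Z,L}$ is a multiple of $J_{Z,m}u_m$.

Otherwise, for each $n\in Z$, choose a neighbor $m\in C$ and some $n'\in Z$ not adjacent to $m$. The set $L\cup\{n'\}$ is connected and contains no neighbor of $m$. By (S) and (7), one prime $\rho$ involving $m$ divides $J_{nl}$ for all $l\in L$. Now (6) gives $J_{nl}u_l=(\partial_l\pi)\,w_n$, with the same vector $w_n$ for all $l$ and $u_l$. So every row of $J_{Z,L}$ is a multiple of $\nabla\pi$. This completes Step 3.

Let $Y$ be the set of players involved in some prime. It is nonempty because $J$ is not constant, and its members are binary. For $l\in Y$ and $n\sim l$, define

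$$Q(n,l)=\{l\}\cup\{m: J_{nl}\text{ involves }m\}\ \subseteq\ Y\cap\mathcal N(n).$$

By Step 3, this set has at least two elements.

Suppose $J_{nl}$ involves distinct players $m$ and $k$. Then it is divisible by a prime in $x_m$ times a prime in $x_k$, so $\partial_k\partial_mg_n\not\equiv0$. It follows that $Q(n,m)=Q(n,l)$ for every $m\in Q(n,l)$.

It also follows that only one prime involves $l$. Indeed, let $\pi,\pi'$ be two such primes, and take $n\sim l$. By Step 3, $\pi\mid J_{nm}$ and $\pi'\mid J_{nk}$ for some neighbors $m,k$ of $n$. If $m=k$, both primes divide $J_{nm}$. Otherwise both divide $\partial_k\partial_mg_n\not\equiv0$. Either expression has degree at most one in $x_l$, so $\pi=\pi'$.

Write this prime as $y_l=x_l-c_l$, and put $C_l=C(y_l)$. By (7),

$$\mathcal N(n)\cap C_l=Q(n,l)\setminus\{l\}\qquad(n\sim l). \tag{8}$$

For $q\in Q=Q(n,l)$, the block $J_{nq}$ involves exactly the players of $Q\setminus\{q\}$. Hence

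$$J_{nq}=a_{n,Q}\prod_{p\in Q\setminus\{q\}}y_p . \tag{9}$$

The constant vector $a_{n,Q}$ is the mixed partial derivative of $g_n$ in all the variables of $Q$, so it does not depend on $q$.

**Step 4: if $n\sim l$ and $l\in Y$, then $n$ is binary and $\mathcal N(n)=Q(n,l)$.**

We use downward induction on the size of $Q=Q(n,l)$. Let $O=\{n'\sim l:Q(n',l)=Q\}$, which is disjoint from $Q$. Let $X$ be the union of the components of $G-Q$ that meet $O$. We claim that every player of $X$ with a neighbor in $Q$ lies in $O$.

If not, take a shortest path $n_0,\dots,n_r$ in $G-Q$ from $O$ to a player $n_r\notin O$ that has a neighbor $q_0\in Q$. By minimality, the interior players of the path have no neighbor in $Q$.

Fix $q\in Q$. We have $n_0\notin C_q$, and $n_1\notin C_q$ by (8). A path can enter $C_q$ only from a neighbor of $q$. So the whole path avoids $C_q$.

For each $q\in Q\setminus\{q_0\}$, we have $q_0\in C_q$ by (8), so $y_q\mid J_{n_rq_0}$ by (7). Thus $Q\subseteq Q(n_r,q_0)$, and the inclusion is strict because $n_r\notin O$. By induction, $\mathcal N(n_r)=Q(n_r,q_0)$. Then (8) puts $n_{r-1}$ in $C_{q_0}$, a contradiction.

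So the only nonzero part of $J_{X,X^c}$ is $J_{O,Q}$, which has rank one by (9). Since $|Q|\ge2$, (R) shows that $X=\{n\}$ and that $n$ is binary. This proves the step.

**Step 5: all players are binary and $G$ is bipartite.**

By Step 4, each neighbor of a player in $Y$ is binary and has all its own neighbors in $Y$. As $G$ is connected, all players are binary. Also, every walk of even length from $Y$ ends in $Y$.

Suppose $G$ has an odd cycle. Then $Y=[N]$, and (9) holds with $Q=\mathcal N(n)$ for every $n$. So the nonzero rational function

$$\theta_n=\lambda_nJ_{nm}\,y_ny_m$$

does not depend on the choice of neighbor $m$. By (5), $\theta_n=-\theta_m$ along every edge, which is impossible on an odd cycle. ∎

## C Proof of Theorem 2

*Part 1.* A game on $G$ is irreducible. Suppose it is a two-team game, and take $x$ at which the blocks of all edges are nonzero. For a faction $S$ we have $J_{S,S^c}(x)=a\alpha^\top$, whose $(n,m)$ block is nonzero exactly when $a_n\neq0$ and $\alpha_m\neq0$. So $S$ is also a faction of the adjacency matrix, and $G$ is a two-team network. This contradiction shows that Theorem 1 applies.

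*Part 2.* Let $S_1,\dots,S_k$ be the factions, with $k\ge3$ and team labels $\tau_i=\pm1$. Let $B_i\subseteq S_i$ be the players with a neighbor outside $S_i$. By the rank condition, all members of $B_i$ have the same outside neighbors. So if $S_i$ and $S_j$ are adjacent, written $i\sim j$, then every member of $B_i$ is adjacent to every member of $B_j$.

Let $A_i$ be a skew-symmetric matrix whose nonzero entries correspond to the edges inside $S_i$. Give each player the strategy set $[-1,1]$. For $c>0$, define

$$y_i=1+c\sum_{n\in B_i}x_n,\qquad p_i=\prod_{j\sim i}y_j .$$

For $n\in S_i$, set $f_n=x_ng_n$, where

$$g_n=(A_ix_{S_i})_n+\mathbf 1[n\in B_i]\;\tau_i\,\frac{p_i-1}{c}.$$

These utilities are multilinear, so they define a two-action game. It is a game on $G$, and $0$ is a mixed equilibrium.

Give every player of $S_i$ the weight $1/(p_iy_i)$, which is positive near $0$. For $n\in B_i$ and $m\in B_j$ with $i\sim j$, we get $\lambda_nJ_{nm}=\tau_i/(y_iy_j)$. This is antisymmetric because $\tau_j=-\tau_i$. Within a faction, the weights are equal and $A_i$ is skew-symmetric. So $J(x)$ is weighted skew near $0$, and the equilibrium is locally uniformly stable.

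Since $k\geq 3$ and $G$ is connected, some faction $i$ has two neighbors $j,j'$. These are on the same team, so they are not adjacent. Choose the team labels so that $\tau_i=1$, and pick $n\in B_i$, $m\in B_j$ and $l\in B_{j'}$. For small $s>0$, let $c=3/s$, and set $x_n=s$ and $x_m=x_l=-s$, with all other coordinates zero. Then

$$f_n=s(-2s+cs^2)=s^2,\qquad f_m=f_l=s^2 .$$

We now add the remaining players one at a time. Suppose $x$ is supported on a set $T$ whose members all gain, and let $v\notin T$ have a neighbor in $T$. On profiles supported on $T$, the polynomial $g_v$ has a nonzero linear part. So after an arbitrarily small change of $x_T$, we have $g_v(x)\ne0$. Give $x_v$ a small value of the same sign. Then $v$ gains, and the members of $T$ still gain. Taking $s$ and all these changes small keeps the final profile within $\varepsilon$ of $0$. ∎

## D Proof of Theorem 3

(1 ⇒ 2). The proof of Theorem 1 shows that $\tilde f_n=\sum_m x_n^\top J_{nm}x_m$, with $J$ constant and weighted skew.

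(2 ⇒ 3). Adding $b_n^\top x_n$ does not change $J$. At a mixed equilibrium $y$ of the new game, the weighted sum of the strategic components is $(x-y)^\top\Lambda J(x-y)=0$.

(3 ⇒ 1). Take an interior $y$ with $J(y)$ irreducible. It is an equilibrium for $b_n=-g_n(y)$. The achievable vectors of expected strategic utilities form a convex set that misses the open positive orthant. By separation, there is a nonzero $\lambda\ge0$ with

$$\sum_n\lambda_n(x_n-y_n)^\top\big(g_n(x)-g_n(y)\big)\le0\qquad\text{for all }x\in\Omega .$$

The left side has an interior maximum at $y$, so its Hessian $\Lambda J(y)+J(y)^\top\Lambda$ is negative semidefinite. This matrix has zero diagonal, so it is zero. Thus $J_{nm}(y)=0$ whenever $\lambda_n>0=\lambda_m$, and irreducibility makes all weights positive. So $J(y)$ is uniformly stable for a dense set of $y$. By continuity of eigenvalues, it is uniformly stable for all $y\in\Omega$. ∎

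## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Use the inner product of $\|\cdot\|_\lambda$, for which $\langle x,Jx\rangle=0$. The function $\psi(x)=\beta\sum_n\lambda_nh_n(x_n)$ is $\beta\sigma$-strongly convex on $\Omega$. So its conjugate $\psi^*(v)=\max_{z\in\Omega}\{\langle v,z\rangle-\psi(z)\}$ is $1/(\beta\sigma)$-smooth, and $\nabla\psi^*(Jx)=\Phi^\beta(x)$.

Let $V(x)=\psi^*(Jx)+\psi(x)$ and $z=\Phi^\beta(x)$. By strong concavity,

$$V(x)=\big[\langle Jx,z\rangle-\psi(z)\big]-\big[\langle Jx,x\rangle-\psi(x)\big]\ge\tfrac{\beta\sigma}{2}\|z-x\|_\lambda^2 .$$

Thus $V\ge0$, and its zeros are the fixed points of $\Phi^\beta$. A fixed point exists by Brouwer's theorem. Since $V$ is $\beta\sigma$-strongly convex, the fixed point is unique and $V(x)\ge\frac{\beta\sigma}2\|x-x^\beta\|_\lambda^2$.

Smoothness of $\psi^*$, convexity of $\psi$, and $\langle z,Jz\rangle=0$ give

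$$V\big(x+\eta(z-x)\big)\le(1-\eta)V(x)+\frac{\eta^2W^2}{2\beta\sigma}\|z-x\|_\lambda^2\le\Big(1-\eta+\frac{\eta^2W^2}{\beta^2\sigma^2}\Big)V(x).$$

The last factor is at most $e^{-\eta/2}$. Finally, $\max_\Omega V=O(1+\beta)$, which gives the stated bound. ∎

*Proof of Corollary 2.* Give the randomizing players the weights from Theorem 1 for the reduced game, and give the others weight one. Then $F=\sum_n\lambda_n\tilde f_n$ vanishes on the face $\{r=0\}$.

Let $e_{n,i}$ be an unused pure action of player $n$. The derivative of $F$ at $x^*$ along $e_{n,i}-x_n^*$ is $\lambda_n[f_n(e_{n,i};x^*_{-n})-f_n(x^*)]$, which is negative by quasi-strictness. So all such derivatives are at most some $-c<0$ on a ball around $x^*$.

Let $x_{n,i}$ be the probability that $x$ assigns to $e_{n,i}$, and put

$$\bar x_n=x_n-\sum_{i\text{ unused}}x_{n,i}\,(e_{n,i}-x_n^*).$$

Then $\bar x$ lies on the face. For $x$ near $x^*$, the segment from $\bar x$ to $x$ lies in the ball. Integrating along it gives $F(x)\le-c\,r(x)$. ∎
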